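\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{\bf On the intersection of independent random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_N$ be the convex hull of $N$ independent random vectors with distribution $\mu$ on $\R^n$, and let $T_p(\mu)$ be the set of points of half-space depth at least $e^{-p}$. Suppose that $\mu$ is centered and log-concave, $N\gr Cn$ and $p=\ln(N/n)$. Then $K_N$ typically contains $cT_p(\mu)$, but for $p\ll n$ its vertices lie about $\sqrt{n/p}$ times farther out. We show that one independent copy $K_N'$ removes this gap: with high probability
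$$cT_p(\mu)\subseteq K_N\cap K_N'\subseteq CT_p(\mu),$$
where the constants are absolute. If $N\gr C(\eps)n$, the intersection of $O(\eps^{-2}\ln(2/\eps))$ copies lies between $(1-\eps)T_p(\mu)$ and $(1+\eps)T_p(\mu)$. The reverse inclusion also holds for the section of a single $K_N$ by any fixed subspace of proportional codimension. These results use the recent solutions of the slicing and Kannan--Lov\'asz--Simonovits problems. For an arbitrary symmetric measure and $N>n\gr2$ we prove that $K_N\cap K_N'\subseteq C(\ln n)\,T_{16\ln N}(\mu)$ with probability at least $1-1/N$, and that a factor of order $\ln n/\ln\ln n$ may be needed.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent random vectors in $\R^n$ with common distribution $\mu$. For $N>n$ set
$$K_N=\conv\{X_1,\ldots,X_N\},\qquad S_N=\conv\{\pm X_1,\ldots,\pm X_N\}.$$
A long line of work looks for a deterministic convex body that describes the shape of these polytopes, with constants independent of the dimension. The model result is due to Gluskin \cite{Gl}: if $\mu$ is the standard Gaussian measure and $N\gr Cn$, then $S_N\supseteq c\sqrt{\ln(N/n)}\,B_2^n$ with high probability. For vectors with independent subgaussian coordinates, Litvak, Pajor, Rudelson and Tomczak-Jaegermann \cite{LPRT} obtained the same inclusion with the ball intersected with a cube. Dafnis, Giannopoulos and Tsolomitis \cite{DGT1} recognized both bodies as $L_p$-centroid bodies and proved that
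$$S_N\supseteq cZ_{\ln(N/n)}(\mu)$$
in the log-concave setting.

For general measures the appropriate bodies are the level sets of Tukey's half-space depth,
$$T_p(\mu)=\{x\in\R^n:\ \mu(H)\gr e^{-p}\text{ for every closed half-space }H\ni x\}.$$
They are the floating bodies of $\mu$. Following work of Gu\'edon, Krahmer, K\"ummerle, Mendelson and Rauhut \cite{GKKMR} and of Hayakawa, Lyons and Oberhauser \cite{HLO} on symmetric measures, Pafis and Tziotziou \cite[Theorem 1.2]{PT} removed all assumptions on $\mu$.

\begin{theorem}[Pafis--Tziotziou]\label{th:PT}
Let $0<\beta<1$, $N\gr c(\beta)n$ and $p=\ln(N/n)$. For every Borel probability measure $\mu$ on $\R^n$, the inclusion $K_N\supseteq T_{\beta p}(\mu)$ fails with probability at most $\exp(-\frac12ne^{(1-\beta)p})$.
\end{theorem}

All these inclusions go in one direction, and they cannot be reversed. Already for Gaussian vectors $T_p(\mu)$ is a ball of radius about $\sqrt p$, while the vertices of $K_N$ have norm about $\sqrt n$. Two-sided approximations of log-concave random polytopes were obtained by Fresen \cite{F} and by Fresen and Vitale \cite{FV}, for $N$ at least exponential in $n$. For smaller $N$, the evidence that the interior body is the right one comes from numerical parameters, such as the volume \cite{DGT1,PT}, the quermassintegrals and the radii of random sections \cite{DGT2,GHT}. Such parameters need not determine the shape. For example, the bodies $[-1,1]^n\subseteq\sqrt nB_2^n$ have comparable volume radii, yet on every subspace of dimension $n/2$ they differ by a factor of at least $\sqrt{n/2}$.

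\smallskip

\textbf{Our contribution.} We show that, for log-concave $\mu$, the interior body is the part that two independent random polytopes have in common. Throughout, $K_N'$ and $S_N'$ are generated by a second, independent sample.

\begin{theorem}\label{th:two}
Let $\mu$ be a centered log-concave probability measure on $\R^n$. Let $0<\beta<1$, $N\gr c(\beta)n$ and $p=\ln(N/n)$. With probability at least $1-5e^{-\sqrt{np}}$,
$$T_{\beta p}(\mu)\subseteq K_N\cap K_N'\subseteq\frac C\beta\,T_{\beta p}(\mu),$$
where $C$ is an absolute constant. In particular, if $N\gr Cn$ then $cT_p(\mu)\subseteq K_N\cap K_N'\subseteq CT_p(\mu)$ with the same probability.
\end{theorem}

No symmetry is assumed and there is no upper restriction on $N$. In the Gaussian case the theorem follows from the estimates of Kashin \cite{Ka} and Garnaev and Gluskin \cite{GG}. In general $T_p(\mu)$ is far from every ellipsoid, so a bound on the Euclidean radius of the intersection is not enough.

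A bounded number of copies recovers the floating body to any prescribed accuracy.

\begin{theorem}\label{th:many}
Let $\mu$ be a centered log-concave probability measure on $\R^n$. Let $0<\eps<1$ and $r=\lceil C\eps^{-2}\ln(2/\eps)\rceil$, and let $K_N^{(1)},\ldots,K_N^{(r)}$ be independent copies of $K_N$. If $N\gr C(\eps)n$ and $p=\ln(N/n)$, then with probability at least $1-5e^{-\sqrt{np}}$,
$$(1-\eps)T_p(\mu)\subseteq K_N^{(1)}\cap\cdots\cap K_N^{(r)}\subseteq(1+\eps)T_p(\mu).$$
\end{theorem}

Behind both results is a formula that locates every point of $K_N$ with respect to $T_p(\mu)$. Its right-hand side does not depend on $\mu$. We write $\|\cdot\|_K$ for the gauge of a convex body $K$.

\begin{theorem}\label{th:gauge}
Let $\mu$ be a centered log-concave probability measure on $\R^n$, $N\gr Cn$ and $p=\ln(N/n)$. With probability at least $1-3e^{-\sqrt{np}}$, simultaneously for all $\lambda_1,\ldots,\lambda_N\gr0$ with sum $1$,
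$$1+\Big\|\sum_{i=1}^N\lambda_iX_i\Big\|_{T_p(\mu)}\approx1+\sqrt{\frac np}\,\Big(\sum_{i=1}^N\lambda_i^2\Big)^{1/2}.$$
\end{theorem}

Thus for $p\ll n$ a single polytope is never enough, since its vertices have gauge of order $\sqrt{n/p}$. Instead of a second polytope one may use a fixed subspace.

\begin{theorem}\label{th:sections}
Let $\mu$, $N$ and $p$ be as in Theorem~\ref{th:gauge}, and let $E$ be a fixed subspace of codimension $k$, $1\ls k\ls n-1$. With probability at least $1-e^{-\sqrt{np}}-2e^{-k}$,
$$K_N\cap E\subseteq C\sqrt{\frac nk\cdot\frac{\ln(N/k)}{\ln(N/n)}}\;T_p(\mu).$$
If $\mu$ is symmetric and $k\gr p$, then $K_N\cap E\not\subseteq c\sqrt{n/k}\;T_p(\mu)$ with probability at least $1-4e^{-k}$.
\end{theorem}

The two bounds match when $N\gr n^2$.

Since Theorem~\ref{th:PT} needs no regularity, it is natural to ask the same of its converse. A converse does hold for all symmetric measures, at the cost of a logarithmic dilation and a change of level.

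\begin{theorem}\label{th:general}
Let $\mu$ be a symmetric Borel probability measure on $\R^n$, $N>n\gr2$ and $a\gr2$. With probability at least $1-1/N$,
$$K_N\cap K_N'\subseteq S_N\cap S_N'\subseteq8\Big(1+\frac{\ln n}{\ln a}\Big)T_{8a\ln N}(\mu).$$
\end{theorem}

\begin{theorem}\label{th:example}
Let $n$ be sufficiently large and $\ln n\ls q\ls n^{1/4}$. There is a symmetric, finitely supported probability measure $\mu$ on $\R^n$ such that for every $N\gr n^2$, with probability at least $1-6ne^{-n/4}$,
$$K_N\cap K_N'\not\subseteq c\,\frac{\ln n}{\ln q}\,T_q(\mu).$$
\end{theorem}

For $N=n^2$, the dilation in Theorem~\ref{th:general} therefore has the optimal order when $\ln n\ls a\ls n^{1/5}$, and is optimal up to a factor $\ln\ln n$ when $a=2$. In particular, Theorem~\ref{th:two} does not extend to arbitrary measures.

The main work is the upper bound in Theorem~\ref{th:gauge}. Its closest predecessor is the inequality $\E\|X\|_{Z_p(\mu)}\ls C\sqrt{(n+p)/p}$, $p\gr2$, of Lata\l a and Nayar \cite{LN}, which concerns a single vector. Sparse combinations of log-concave vectors were studied in the Euclidean norm by Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT}, and as in their work we group the coefficients by size. The triangle inequality between the groups would lose a power of $\ln(n/p)$. To avoid this we add the vectors one at a time and follow the maximizer of a strongly concave functional. This is the regret argument of online optimization; see \cite{RS} for its use in martingale inequalities. It needs a covering estimate, Proposition~\ref{prop:cover}. Estimates of that order for centroid bodies appear in \cite[Section 7]{RH} and we claim no novelty for it, but we prove the one-sided version that we use.

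Section~\ref{s:laplace} contains the preparatory estimates and Section~\ref{s:comb} the proof of Theorem~\ref{th:gauge}. Theorems~\ref{th:two}, \ref{th:many} and \ref{th:sections} are proved in Section~\ref{s:inter}. Section~\ref{s:general}, on arbitrary measures, is elementary and independent of the rest. Standard facts from asymptotic convex geometry can be found in \cite{AGM,BGVV}.

\section{Notation and background information}

The Euclidean norm of a vector and the cardinality of a set are both denoted by $|\cdot|$. We write $B_2^n$ for the Euclidean unit ball, $\sigma$ for the uniform probability measure on $S^{n-1}$, and $G$ for a standard Gaussian vector in $\R^n$. The support function of $K$ is $h_K$, and $\mathcal N(K,\rho)$ is the least number of Euclidean balls of radius $\rho$ that cover $K$. Absolute positive constants are denoted by $c,C,c_1,\ldots$, and those without an index may vary. The relation $a\approx b$ means $cb\ls a\ls Cb$.

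A probability measure is log-concave if it has a log-concave density. It is centered if its mean is $0$, and isotropic if in addition its covariance is the identity. Let $X$ have a centered log-concave distribution $\mu$. For $p\gr1$ the centroid body $Z_p=Z_p(\mu)$ has support function $h_{Z_p}(\xi)=(\E|\ip X\xi|^p)^{1/p}$. By Borell's lemma,
\begin{equation}\label{eq:borell}
Z_p\subseteq Z_q\subseteq C\frac qpZ_p\qquad(1\ls p\ls q).
\end{equation}
The log-Laplace transform and the Cram\'er transform of $\mu$ are
$$\Lambda(\xi)=\ln\E e^{\ip\xi X},\qquad\Lambda^*(x)=\sup_\xi\big(\ip\xi x-\Lambda(\xi)\big).$$
Both are nonnegative, convex and lower semicontinuous, and vanish at $0$. Hence their level sets $D_p=\{\Lambda\ls p\}$ and $B_p=\{\Lambda^*\ls p\}$ satisfy
\begin{equation}\label{eq:scale}
D_q\subseteq\frac qpD_p,\qquad B_q\subseteq\frac qpB_p\qquad(0<p\ls q).
\end{equation}
For $p$ larger than an absolute constant one has $T_p\subseteq B_p\subseteq T_{p+3\ln p}$. This is \cite[Proposition 2.7]{GT}, based on \cite{BC}; see also \cite[Section 4]{PT}. Together with \eqref{eq:scale} it gives an absolute $p_0$ such that
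\begin{equation}\label{eq:BT}
T_s\subseteq B_s\subseteq\frac{s}{q-3\ln q}\,T_q\subseteq\frac{2s}q\,T_q\qquad(s\gr q\gr p_0).
\end{equation}

We use four deeper results on isotropic log-concave measures. The first two are due to Paouris \cite{P1,P2}; for the second see also \cite[Theorem 5.3.16]{BGVV}. For $1\ls p\ls n$,
\begin{equation}\label{eq:vol}
\vol_n(Z_p)^{1/n}\ls C\sqrt{p/n}.
\end{equation}
With $w_{-q}(K)=(\int h_K^{-q}d\sigma)^{-1/q}$, for every integer $1\ls q\ls n-1$,
\begin{equation}\label{eq:neg}
w_{-q}(Z_q)\approx\sqrt{q/n}\,\big(\E|X|^{-q}\big)^{-1/q}.
\end{equation}
The solution of the slicing problem by Klartag and Lehec \cite{KL} states that the density $f$ of $\mu$ satisfies
\begin{equation}\label{eq:slicing}
\|f\|_\infty\ls C^n.
\end{equation}
Finally, we need the Kannan--Lov\'asz--Simonovits inequality
\begin{equation}\label{eq:KLS}
\Var g(X)\ls C\,\E|\nabla g(X)|^2
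\end{equation}
for Lipschitz $g$. It is proved in the recent preprint of Bizeul, Klartag and Lehec \cite[Theorem 1.1]{BKL}, building on work of Song and Zhang; see also \cite{BK}. We use it only in Lemma~\ref{lem:gauss}.

The following facts are standard.

\begin{lemma}\label{lem:basic}
Let $\mu$ be centered and log-concave, and let $p\gr1$.
\begin{enumerate}
\item[\rm(i)] $D_p$ is compact. If $\mu$ is isotropic, then $D_1\subseteq CB_2^n$.
\item[\rm(ii)] $\|x\|_{B_p}\ls h_{D_p}(x)/p$ for all $x$.
\item[\rm(iii)] If $h_{Z_p}(\xi)\ls cp$, then $\pm\xi\in D_p$. Consequently $B_p\subseteq CZ_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the isotropic case, $e^{\Lambda(\xi)}\gr\E\ip\xi X_+=\frac12\E|\ip\xi X|\gr c|\xi|$ by \eqref{eq:borell}. Compactness follows from \eqref{eq:scale} and a linear change of variables.

(ii) Suppose that $h_{D_p}(x)\ls p$. If $\xi\in D_p$, then $\ip\xi x-\Lambda(\xi)\ls p$. If $p<\Lambda(\xi)<\infty$, then $p\xi/\Lambda(\xi)\in D_p$, so $\ip\xi x\ls\Lambda(\xi)$. Thus $x\in B_p$.

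(iii) For small $c$, \eqref{eq:borell} gives
$$\E e^{|\ip\xi X|}\ls\sum_{j\ls p}\frac{(cp)^j}{j!}+\sum_{j>p}\frac{(Ccj)^j}{j!}\ls e^{cp}+1\ls e^p.$$
The inclusion follows because $\ip\xi x\ls2p$ for $\xi\in D_p$ and $x\in B_p$.
\end{proof}

\section{Level sets of the log-Laplace transform}\label{s:laplace}

In this section $\mu$ is isotropic and log-concave. We first cover $D_p$ by few Euclidean balls of radius $C\sqrt p$, and then estimate a penalized supremum over $D_p$. We start with a Gaussian comparison. The use of conditioning on a Gaussian observation for such comparisons goes back to Eldan and Lehec \cite{EL}.

\begin{lemma}\label{lem:gauss}
If $k\gr1$ and $T$ is a finite subset of a Euclidean ball of radius $\rho$, then
$$\E\max_{\xi\in T}\Big\langle\xi,\frac{X_1+\cdots+X_k}{\sqrt k}\Big\rangle\gr c\,\E\max_{\xi\in T}\ip\xi G-C\rho\sqrt n\,e^{-ck}.$$
\end{lemma}

\begin{proof}
Translating $T$ changes neither side, so assume $T\subseteq\rho B_2^n$. Let $Y=X+G$ with $X$ and $G$ independent. Given $Y=y$, the vector $X$ has density proportional to $f(x)e^{\ip xy-|x|^2/2}$. Let $m(y)$ be its mean and $A(y)$ its covariance. Then $A$ is the Jacobian matrix of $m$, and $0\preceq A\preceq I$ by the Brascamp--Lieb inequality. Applying \eqref{eq:KLS} to $Y/\sqrt2$, we get for $|\theta|=1$
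$$1=\E\ip{A(Y)\theta}\theta+\Var\ip{m(Y)}\theta\ls\E\ip{A(Y)\theta}\theta+C\,\E|A(Y)\theta|^2\ls(1+C)\,\E\ip{A(Y)\theta}\theta.$$
So $\E A(Y)\succeq2\kappa I$ for an absolute $\kappa\in(0,\frac12)$.

Let $Y_i=X_i+G_i$, $i\ls k$, be independent copies of $Y$. Put $\bar A=\frac1k\sum_iA(Y_i)$, and let $Q$ be the positive part of $\kappa I-\bar A$. We have $e^{-A}\preceq I-(1-e^{-1})A$. Iterating the Golden--Thompson inequality as in \cite{AW},
$$\E\tr e^{-k\bar A}\ls n\,\|\E e^{-A(Y)}\|_{\rm op}^k\ls ne^{-5\kappa k/4}.$$
Each eigenvalue of $\bar A$ below $\kappa$ contributes at least $e^{-\kappa k}$ to this trace. Hence $\E\|Q\|_{\rm HS}^2\ls ne^{-\kappa k/4}$.

For $t>0$ let $F(x)=t^{-1}\ln\sum_{\xi\in T}e^{t\ip\xi x}$. This function is convex and $\nabla F\in\conv T$. Set $W=k^{-1/2}\sum_im(Y_i)$ and $\bar G=k^{-1/2}\sum_iG_i$. By Jensen's inequality, the left-hand side in the lemma is at least
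$$\E\max_{\xi\in T}\ip\xi W\gr\E\ip{W}{\nabla F(\bar G)}.$$
Recall the covariance identity for independent standard Gaussian vectors $g,g'$:
$${\rm Cov}(u(g),v(g))=\int_0^1\E\ip{\nabla u(g)}{\nabla v(sg+\sqrt{1-s^2}\,g')}\,ds.$$
Apply it to $g=(G_1,\ldots,G_k)$, conditionally on the $X_i$. The product of the conditional means has expectation $0$, because $\E W=0$ and $\bar G$ is independent of the $X_i$. We obtain
$$\E\ip W{\nabla F(\bar G)}=\int_0^1\E\tr(\bar AH_s)\,ds,\qquad H_s=\E_{G'}\nabla^2F\big(s\bar G+\sqrt{1-s^2}\,G'\big),$$
where $G'$ is an independent copy of $G$. We have $H_s\succeq0$. Gaussian integration by parts and Bessel's inequality give $\|H_s\|_{\rm HS}\ls\rho/\sqrt{1-s^2}$. Also $\E\tr H_s=\E\Delta F(G)=\E\ip G{\nabla F(G)}$. Since $\bar A\succeq\kappa I-Q$,
$$\E\ip W{\nabla F(\bar G)}\gr\kappa\,\E\ip G{\nabla F(G)}-\frac\pi2\rho\sqrt n\,e^{-\kappa k/8}.$$
As $t\to\infty$, the expectation on the right tends to $\E\max_T\ip\xi G$.
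\end{proof}

\begin{proposition}\label{prop:cover}
For $1\ls p\ls n$ we have $\ln\mathcal N(D_p,C\sqrt p)\ls Cp\ln(en/p)$.
\end{proposition}

\begin{proof}
Let $1\ls q\ls n$, $b>0$ and $k=\lceil C_0\ln(en/q)\rceil$. Suppose that a set $T\subseteq D_q$ of $\lceil e^{kq}\rceil$ points is $b\sqrt q$-separated and lies in a ball of radius $2b\sqrt q$. On one hand,
$$\E\max_{\xi\in T}\ip\xi{X_1+\cdots+X_k}\ls\ln\sum_{\xi\in T}e^{k\Lambda(\xi)}\ls3kq.$$
On the other hand, by Lemma~\ref{lem:gauss} and Sudakov's inequality, this expectation is at least
$$b\sqrt{kq}\,\big(c\sqrt{kq}-C\sqrt n\,e^{-ck}\big)\gr\tfrac12cb\,kq,$$
provided that $C_0$ is a large absolute constant. The two bounds are incompatible if $b$ is a large absolute constant. So the part of $D_q$ in any ball of radius $2b\sqrt q$ is covered by at most $e^{kq}$ balls of radius $b\sqrt q$.

Put $\nu(q)=\ln\mathcal N(D_q,b\sqrt q)$. Since $D_q\subseteq4D_{q/4}$, we get $\nu(q)\ls\nu(q/4)+Cq\ln(en/q)$ for $4\ls q\ls n$. If $b$ is large enough, Lemma~\ref{lem:basic}(i) gives $\nu(q)=0$ for $1\ls q\ls4$. Therefore
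$$\nu(p)\ls C\sum_{i\gr0}4^{-i}p\ln(4^ien/p)\ls Cp\ln(en/p).\qedhere$$
\end{proof}

The next lemma is a known consequence of \eqref{eq:neg} and \eqref{eq:slicing}.

\begin{lemma}\label{lem:small}
If $1\ls q\ls n$ and $0<t\ls c_0q/n$, then $\Prob\big(\sqrt t\,G\in D_q\cap(-D_q)\big)\gr e^{-Cq}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(iii), and since $\Prob(|G|\ls2\sqrt n)\gr3/4$, it is enough to show that
$$\sigma(h_{Z_q}\ls C\sqrt q)\gr e^{-Cq}.$$
This is trivial for $q\ls3$. By \eqref{eq:borell} we may otherwise replace $q$ by $\lfloor q/3\rfloor$, and so assume that $q$ is an integer with $2q\ls n-1$.

For $1\ls j\ls n-1$ and $\rho=c\sqrt n$ with $c$ small, \eqref{eq:slicing} gives
$$\E|X|^{-j}\ls\rho^{-j}\big(1+nC^n\vol_n(\rho B_2^n)\big)\ls2\rho^{-j}.$$
Also $\E|X|^{-j}\gr n^{-j/2}$. By \eqref{eq:neg} and \eqref{eq:borell}, both $w_{-q}(Z_q)$ and $w_{-2q}(Z_q)$ are of order $\sqrt q$. The Paley--Zygmund inequality for $h_{Z_q}^{-q}$ now gives the claim.
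\end{proof}

For $\zeta\in\R^n$ and $a>0$ define
$$\Theta_{\zeta,a}(x)=\max_{\xi\in D_p}\Big(\ip\xi x-\frac{|\xi-\zeta|^2}{2a}\Big).$$

\begin{proposition}\label{prop:step}
There are absolute constants $c_1\in(0,1]$ and $C_1$ such that for all $p\gr1$, $\zeta\in\R^n$ and $0<a\ls c_1$,
$$\E\exp\Big(\tfrac12\big[\Theta_{\zeta,a}(X)-C_1(p+an)\big]\Big)\ls1.$$
\end{proposition}

\begin{proof}
Take $c_1=\min\{1,c_0/2\}$, $t=2a$ and $q=\max\{1,tn/c_0\}\ls n$. Let $D=D_q\cap(-D_q)$, and let $g_t$ be the density of $\sqrt t\,G$. Consider the mixture
$$I(x)=\int_{D_p+D}e^{\ip\eta x/2}g_t(\eta-\zeta)\,d\eta.$$
On $D_p+D$ we have $\Lambda(\eta/2)\ls(p+q)/2$ by convexity. Hence $\E I(X)\ls e^{(p+q)/2}$. For any $\xi\in D_p$, restricting the integral to $\xi+D$ gives
$$I(x)\gr\exp\Big(\frac{\ip\xi x}2-\frac{|\xi-\zeta|^2}{4a}\Big)\int_D\exp\Big(\Big\langle u,\frac x2-\frac{\xi-\zeta}t\Big\rangle\Big)g_t(u)\,du.$$
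Since $D$ is symmetric, the last integral is at least $\int_Dg_t$, which is at least $e^{-Cq}$ by Lemma~\ref{lem:small}. So $e^{\Theta_{\zeta,a}(x)/2}\ls e^{Cq}I(x)$. It remains to take expectations and note that $q\ls C(p+an)$.
\end{proof}

\section{Linear combinations of the vertices}\label{s:comb}

In this section $\mu$ is centered and log-concave, and $\Gamma\lambda=\sum_{i=1}^N\lambda_iX_i$ for $\lambda\in\R^N$. All statements are invariant under invertible linear maps, so in the proofs we take $\mu$ isotropic. We first treat combinations with small coefficients. Inequality \eqref{eq:cramer} below is in the spirit of \cite{GT}.

\begin{lemma}\label{lem:flat}
For $0<\delta<1$ and integers $1\ls j\ls k$,
\begin{equation}\label{eq:cramer}
\E\exp\Big(k\Lambda^*\Big(\frac{1-\delta}k(X_1+\cdots+X_j)\Big)\Big)\ls\delta^{-2n}.
\end{equation}
Consequently, if $k\ls N$ and $u>0$, then with probability at least $1-e^{-u}$ every $w\in[0,1/k]^N$ with $\|w\|_1\ls1$ satisfies
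$$\Lambda^*\big((1-\delta)\Gamma w\big)\ls\ln\frac{eN}k+\frac{2n\ln(1/\delta)+u}k.$$
\end{lemma}

\begin{proof}
Fix $x$ with $f(x)>0$. Substituting $(1-\delta)x+\delta y$ in the integral that defines $\Lambda$, and using log-concavity, we get
$$e^{\Lambda(\xi)}\gr\delta^ne^{(1-\delta)\ip\xi x}f(x)^{1-\delta}\int e^{\delta\ip\xi y}f(y)^\delta\,dy.$$
For $\xi=0$ this yields $\|f\|_\infty^{1-\delta}\int f^\delta\ls\delta^{-n}$. For general $\xi$ the integral is at least $\|f\|_\infty^{\delta-1}e^{\Lambda(\delta\xi)}\gr\|f\|_\infty^{\delta-1}$, so
$$e^{\Lambda^*((1-\delta)x)}\ls\delta^{-n}\big(\|f\|_\infty/f(x)\big)^{1-\delta}.$$
Integrating against $f$ proves \eqref{eq:cramer} for $j=k=1$. Now apply this case to $X_1+\cdots+X_j$, which is centered and log-concave. Its Cram\'er transform at $y$ is $j\Lambda^*(y/j)\gr k\Lambda^*(y/k)$, and \eqref{eq:cramer} follows.

The vectors $w$ in the statement are convex combinations of the vectors $\frac1k\mathbf 1_S$ with $|S|\ls k$. There are at most $(eN/k)^k$ such sets. The second assertion follows from Markov's inequality, the union bound and the convexity of $\Lambda^*$.
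\end{proof}

The following is the main estimate of the paper.

\begin{theorem}\label{th:upper}
Let $p\gr1$ and $N\ls ne^p$. With probability at least $1-e^{-\sqrt{np}}$,
$$\|\Gamma\lambda\|_{B_p}\ls C\Big(\|\lambda\|_1+\sqrt{n/p}\,|\lambda|\Big)\qquad\text{for all }\lambda\in[0,\infty)^N.$$
\end{theorem}

\begin{proof}
If $p\gr n$, Lemma~\ref{lem:flat} with $k=1$, $\delta=\frac12$ and $u=\sqrt{np}$ gives $\Lambda^*(X_i/2)\ls5p$ for all $i$. Then $X_i\in10B_p$ and we are done.

Let $p\ls n$. By adding points we may assume that $N=2^m-1\ls2ne^p$. Put $\alpha=c_1\sqrt{p/n}$. By homogeneity and Lemma~\ref{lem:basic}(ii), it suffices to prove that
\begin{equation}\label{eq:goal}
h_{D_p}(\Gamma\lambda)\ls Cp\quad\text{for all }\lambda\in[0,\infty)^N\text{ with }\|\lambda\|_1\ls1,\ |\lambda|\ls\alpha.
\end{equation}

\emph{Step 1: discretization.} Divide $\{1,\ldots,N\}$ into the blocks $I_\ell=\{2^\ell,\ldots,2^{\ell+1}-1\}$, $0\ls\ell<m$. A \emph{pattern} is a sequence $(\pi(i),a_i,\tau_i)_{i\ls N}$ with the following properties:
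\begin{itemize}
\item $\pi$ is a permutation of $\{1,\ldots,N\}$ that increases on each block;
\item $a_i=b_\ell$ for $i\in I_\ell$, where $b_0=\alpha$ and $b_\ell\in\{b_{\ell-1},b_{\ell-1}/4\}$;
\item $\tau_i\in\{0,1\}$;
\item $\sum_ia_i\ls18$ and $\sum_ia_i^2\ls66\alpha^2$.
\end{itemize}
We claim that, for $\lambda$ as in \eqref{eq:goal}, $\Gamma\lambda$ is a convex combination of the points $\sum_i\tau_ia_iX_{\pi(i)}$ given by patterns.

Let $\lambda^*$ be the decreasing rearrangement of $\lambda$. Starting from $b_0=\alpha\gr\lambda_1^*$, put $b_\ell=b_{\ell-1}/4$ if this number is at least $\lambda^*_{2^\ell}$, and $b_\ell=b_{\ell-1}$ otherwise. Then
$$\lambda^*_{2^\ell}\ls b_\ell\ls\max\{b_{\ell-1}/4,\,4\lambda^*_{2^\ell}\}\qquad(\ell\gr1).$$
For $s\in\{1,2\}$ the sum $\Sigma_s=\sum_\ell2^\ell b_\ell^s$ therefore satisfies $\Sigma_s\ls\alpha^s+\frac12\Sigma_s+2\cdot4^s\sum_i\lambda_i^s$. This gives $\Sigma_1\ls18$ and $\Sigma_2\ls66\alpha^2$. List the indices in decreasing order of $\lambda_i$ and then sort each block increasingly. The resulting permutation satisfies $0\ls\lambda_{\pi(i)}\ls a_i$, and the claim follows.

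Next we count the initial segments of length $j$ of patterns, where $j\in I_\ell$. There are $\binom Nj$ choices for the set $\{\pi(1),\ldots,\pi(j)\}$. Assigning its elements to the blocks, from the last block to the first, can be done in at most $2^j2^{2^\ell}2^{2^{\ell-1}}\cdots\ls8^j$ ways. This determines $\pi(1),\ldots,\pi(j)$. The numbers $a_i,\tau_i$, $i\ls j$, can be chosen in at most $4^j$ ways. So there are at most $(32eN/j)^j$ initial segments of length $j$.

\emph{Step 2: adding one vector at a time.} By Proposition~\ref{prop:cover} there is a deterministic set $T$, with
$$\ln|T|\ls Cp\ln(en/p)\ls C\sqrt{np},$$
such that every point of $D_p$ is within distance $C\sqrt p$ of $T$. Fix $\xi_0\in T$ and define
$$\Phi(x)=\max_{\xi\in D_p}\Big(\ip\xi x-\tfrac12|\xi-\xi_0|^2\Big).$$
The maximum is attained at the point $\zeta(x)$ of $D_p$ nearest to $\xi_0+x$. By strong concavity,
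$$\ip\xi x-\tfrac12|\xi-\xi_0|^2\ls\Phi(x)-\tfrac12|\xi-\zeta(x)|^2\qquad(\xi\in D_p).$$
Adding $a\ip\xi z$ and maximizing over $\xi$, we obtain
\begin{equation}\label{eq:incr}
\Phi(x+az)\ls\Phi(x)+a\,\Theta_{\zeta(x),a}(z)\qquad(a>0,\ z\in\R^n).
\end{equation}
Given a pattern, put $x_j=\sum_{i\ls j}\tau_ia_iX_{\pi(i)}$ and
$$U_i=\tau_i\big[\Theta_{\zeta(x_{i-1}),a_i}(X_{\pi(i)})-C_1(p+a_in)\big].$$
Since $\Phi(0)\ls0$ and $\alpha^2n\ls p$, summing \eqref{eq:incr} gives
\begin{equation}\label{eq:regret}
\Phi(x_N)\ls\sum_ia_iU_i+C_1\sum_ia_i(p+a_in)\ls\sum_ia_iU_i+84C_1p.
\end{equation}

\emph{Step 3: a union bound over initial segments.} The sum $U_1+\cdots+U_j$ is determined by the sample, by $\xi_0$ and by the initial segment of length $j$. For a fixed segment, $X_{\pi(i)}$ is independent of $X_{\pi(1)},\ldots,X_{\pi(i-1)}$, and $a_i\ls c_1$. Applying Proposition~\ref{prop:step} conditionally, $j$ times, we get $\E e^{(U_1+\cdots+U_j)/2}\ls1$. Now use Markov's inequality and the count in Step 1. Outside an event of probability at most $\sum_j2^{-j}e^{-\sqrt{np}}\ls e^{-\sqrt{np}}$, for all $\xi_0\in T$, all patterns and all $j$,
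$$\frac12\sum_{i\ls j}U_i\ls\ln|T|+\sqrt{np}+j\ln\frac{64eN}j\ls C\sqrt{np}+\sum_{i\ls j}\ln\frac{64eN}i.$$
The sequence $(a_i)$ is nonincreasing, so summation by parts gives
$$\frac12\sum_ia_iU_i\ls C\alpha\sqrt{np}+\sum_ia_i\ln\frac{64eN}i.$$
We have $\alpha\sqrt{np}\ls p$ and $\ln(64eN/i)\ls7p+\max\{0,\ln(n/i)\}$. Moreover $\sum_{i\ls n}\ln^2(n/i)\ls2n$. By the Cauchy--Schwarz inequality, the last sum in the display is at most $126p+\sqrt{132n}\,\alpha\ls Cp$.

It now follows from \eqref{eq:regret} that $\Phi(x_N)\ls Cp$ for every $\xi_0\in T$ and every pattern. Given $\xi\in D_p$, choose $\xi_0\in T$ with $|\xi-\xi_0|^2\ls Cp$. Then $\ip\xi{x_N}\ls\Phi(x_N)+\frac12|\xi-\xi_0|^2\ls Cp$. By the claim in Step 1, this proves \eqref{eq:goal}.
\end{proof}

The lower bound is a routine small ball and counting argument. For Gaussian vectors, \eqref{eq:kernel} is the estimate of Garnaev and Gluskin \cite{GG}.

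\begin{proposition}\label{prop:lower}
Let $p\gr1$ and $N\ls ne^p$. With probability at least $1-2e^{-\max\{n,p\}}$,
$$\|\Gamma\lambda\|_{B_p}\gr c\sqrt{n/p}\,|\lambda|-C\|\lambda\|_1\qquad\text{for all }\lambda\in\R^N.$$
On this event,
\begin{equation}\label{eq:kernel}
\Gamma\lambda=0\quad\Longrightarrow\quad|\lambda|\ls C\sqrt{p/n}\,\|\lambda\|_1.
\end{equation}
\end{proposition}

\begin{proof}
For $p\gr n$ there is nothing to prove, since $|\lambda|\ls\|\lambda\|_1$. Let $p<n$ and assume, as we may, that $N=\lfloor ne^p\rfloor$. Put $k=\lceil n/p\rceil$. Then $k\ls2n/p$ and $\ln(eN/k)\ls2p$. Apply Lemma~\ref{lem:flat} with $\delta=\frac12$ and $u=n$. With probability at least $1-e^{-n}$,
\begin{equation}\label{eq:flatZ}
\Gamma w\in10B_p\subseteq CZ_p\qquad\text{for all }w\in[0,1/k]^N\text{ with }\|w\|_1\ls1.
\end{equation}
The set $\mathcal L=\{v\in\frac1k\mathbb Z^N:\|v\|_1\ls1\}$ has at most $2^k\binom{N+k}k\ls(4eN/k)^k\ls e^{7n}$ elements. For $v\neq0$ the vector $\Gamma v/|v|$ is isotropic and log-concave. By \eqref{eq:vol} and \eqref{eq:slicing}, for a small absolute $c_2$,
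$$\Prob\big(\|\Gamma v\|_{Z_p}<c_2\sqrt{n/p}\,|v|\big)\ls(Cc_2)^n\ls e^{-8n}.$$
So with probability at least $1-e^{-n}$ this happens for no $v\in\mathcal L$.

Let $\|\lambda\|_1=1$. Rounding its coordinates towards zero, write $\lambda=v+w$ with $v\in\mathcal L$, $\|w\|_1\ls1$ and $\|w\|_\infty\ls1/k$. Then $|w|\ls\sqrt{p/n}$. Applying \eqref{eq:flatZ} to the positive and negative parts of $w$, we get
$$\|\Gamma\lambda\|_{Z_p}\gr c_2\sqrt{n/p}\,|\lambda|-C.$$
Finally, $\|\cdot\|_{B_p}\gr c\|\cdot\|_{Z_p}$ by Lemma~\ref{lem:basic}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauge}]
By \eqref{eq:BT}, $T_p\subseteq B_p\subseteq2T_p$. Combine Theorem~\ref{th:upper} with Proposition~\ref{prop:lower}, and note that $\max\{n,p\}\gr\sqrt{np}$.
\end{proof}

\section{Intersections and sections of log-concave random polytopes}\label{s:inter}

A point common to two polytopes gives a linear relation between their vertices. By \eqref{eq:kernel} the coefficients of this relation are spread out, and Theorem~\ref{th:upper} then places the point near the floating body.

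\begin{proof}[Proof of Theorem~\ref{th:two}]
Choose $c(\beta)$ so large that Theorem~\ref{th:PT} applies, $\beta p\gr p_0$ and $\frac12e^{(1-\beta)p}\gr\sqrt p$. Then the left inclusion fails with probability at most $2e^{-\sqrt{np}}$.

Apply Theorem~\ref{th:upper} to the first sample. Apply Proposition~\ref{prop:lower}, with $2p$ in place of $p$, to the union of the two samples, which has $2N\ls ne^{2p}$ points. Both conclusions hold with probability at least $1-3e^{-\sqrt{np}}$. Let
$$x=\sum_i\lambda_iX_i=\sum_i\lambda_i'X_i'\in K_N\cap K_N',$$
where $\lambda$ and $\lambda'$ are probability vectors. By \eqref{eq:kernel} for $(\lambda,-\lambda')$ we have $|\lambda|\ls C\sqrt{p/n}$. Hence $x\in CB_p$, and $B_p\subseteq\frac2\beta T_{\beta p}$ by \eqref{eq:BT}.

For the last assertion take $\beta=\frac12$ and use $T_{p/2}\subseteq T_p\subseteq4T_{p/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
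We may assume throughout that $p$ is large in terms of $\eps$. Let $\beta=1-\eps/2$. By \eqref{eq:BT}, $(1-\eps)T_p\subseteq T_{\beta p}$. So, by Theorem~\ref{th:PT}, the left inclusion fails with probability at most $r\exp(-\frac12ne^{\eps p/2})\ls e^{-\sqrt{np}}$.

For the right inclusion let $\delta=c_3\eps$, where $c_3\ls\frac14$ is a small absolute constant. Put
$$L=\delta^{-1}\ln(1/\delta),\qquad R=\max\{1,n/p\},\qquad k=\lceil LR\rceil.$$
Choose the constant in the definition of $r$ so that $r\gr L/\delta$. Let $\Gamma$ refer to the union of the $r$ samples. For large $p$ we have $k\ls rN\ls ne^{2p}$. Apply Theorem~\ref{th:upper} and Proposition~\ref{prop:lower} with $2p$ in place of $p$, and Lemma~\ref{lem:flat} with $u=\sqrt{np}\ls pR$. All three conclusions hold with probability at least $1-4e^{-\sqrt{np}}$.

Let $x$ belong to all $r$ polytopes, and let $\lambda^{(s)}$ be a probability vector that represents $x$ in the $s$-th sample. Comparing two representations, we get from \eqref{eq:kernel} and $|\lambda^{(s)}|\ls1$ that $|\lambda^{(s)}|^2\ls C/R$. The vector $\lambda=\frac1r(\lambda^{(1)},\ldots,\lambda^{(r)})$ thus satisfies
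$$\Gamma\lambda=x,\qquad\|\lambda\|_1=1,\qquad|\lambda|^2\ls\frac C{rR}.$$
Write $\lambda=v+w$, where $v$ consists of the coordinates larger than $1/k$. Then $\|v\|_1\ls k|\lambda|^2\ls CL/r$. Since $B_{2p}\subseteq2B_p$, Theorem~\ref{th:upper} gives
$$\|\Gamma v\|_{B_p}\ls C\big(L/r+r^{-1/2}\big)\ls C\delta.$$
For the remaining part we use $n/k\ls p/L$ and $u/k\ls p/L$. Lemma~\ref{lem:flat} gives
$$\Lambda^*\big((1-\delta)\Gamma w\big)\ls p+\ln(erp)+3\delta p\ls(1+4\delta)p.$$
By \eqref{eq:scale}, $\|x\|_{B_p}\ls\frac{1+4\delta}{1-\delta}+C\delta$. By \eqref{eq:BT}, $B_p\subseteq(1+\delta)T_p$. Hence $x\in(1+\eps)T_p$ if $c_3$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sections}]
Let $P$ be the orthogonal projection onto $E^\perp$. The vectors $PX_i$ are independent, centered and log-concave in dimension $k$. Apply \eqref{eq:kernel} to them, with parameter $\ln(N/k)$. With probability at least $1-2e^{-k}$, every probability vector $\lambda$ with $\Gamma\lambda\in E$ satisfies $|\lambda|\ls C\sqrt{\ln(N/k)/k}$. The first assertion follows from Theorem~\ref{th:upper} and $B_p\subseteq2T_p$.

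Now let $\mu$ be symmetric and $k\gr p$. Put $j=\lceil k/p\rceil\ls2k/p$ and $x=\frac1j(X_1+\cdots+X_j)$. Apply \eqref{eq:cramer} with $\delta=\frac12$ to the average of $PX_1,\ldots,PX_j$. With probability at least $1-e^{-k}$, the Cram\'er transform of $PX$ at $Px/2$ is at most $3k/j\ls3p$. Then $\ip\xi x\ls8p$ for all $\xi\in D_p\cap E^\perp$. By the Hahn--Banach theorem there is $z$ with $x-z\in E$ and $h_{D_p}(z)\ls8p$. Lemma~\ref{lem:basic}(ii) and symmetry give $\pm z\in8B_p$.

By Theorem~\ref{th:PT} with $\beta=\frac12$ and \eqref{eq:BT}, we have $8B_p\subseteq C_2K_N$ with probability at least $1-e^{-n}$. In that case $(x-z)/(1+C_2)\in K_N\cap E$. By Proposition~\ref{prop:lower}, with probability at least $1-2e^{-n}$,
$$\|x-z\|_{B_p}\gr c\sqrt{n/(pj)}-C\gr c\sqrt{n/k}-C.$$
The section $K_N\cap E$ also contains a point whose $B_p$-gauge is $8/C_2$. One of these two points has gauge at least $c\sqrt{n/k}$. Since $T_p\subseteq B_p$, the proof is complete.
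\end{proof}

\section{Arbitrary symmetric measures}\label{s:general}

Without log-concavity, the coefficients of a linear relation need not be spread out. We use the following observation instead. A shallow half-space chosen by looking at $j$ sample points contains far fewer than $j$ of the other points. So, if a partial sum of a relation is large, then a much shorter partial sum is almost as large.

\begin{proof}[Proof of Theorem~\ref{th:general}]
Let $q=8a\ln N$. As in \cite{GKKMR,HLO,PT}, consider the symmetric set
$$V=\{y\in\R^n:\ \mu(\{z:\ip zy\gr1\})<e^{-q}\}.$$
Its polar $V^\circ$ is contained in $T_q(\mu)$. Indeed, if $x\notin T_q(\mu)$, there is $\theta$ with $\mu(\{z:\ip z\theta\gr\ip x\theta\})<e^{-q}<\frac12$. By symmetry $\ip x\theta>0$. The same bound holds with a slightly smaller threshold $t\in(0,\ip x\theta)$. Then $\theta/t\in V$ and $\ip x{\theta/t}>1$.

Put $L=\lfloor\ln n/\ln a\rfloor+1\ls n$. It is enough to prove that
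\begin{equation}\label{eq:finite}
\Prob(S_N\cap S_N'\subseteq8L\,W^\circ)\gr1-1/N
\end{equation}
for every nonempty finite symmetric set $W\subseteq V$. Indeed, we may then let $W$ increase to a dense subset of $V$. Fix $W$ and define the seminorm $\|x\|=\max_{y\in W}\ip xy$. Denote the two samples together by $X_1,\ldots,X_{2N}$.

Let $S\subseteq\{1,\ldots,2N\}$ with $1\ls|S|\ls n$, and let $F_S$ be the span of $(X_i)_{i\in S}$. The convex hull of the restrictions to $F_S$ of the functionals in $W$ is the unit ball of a normed space of dimension at most $|S|$. Take a maximal $\frac1n$-separated set of these restrictions. We obtain $W_S\subseteq W$ such that
$$|W_S|\ls(3n)^{|S|},\qquad\max_{y\in W_S}\ip xy\gr(1-\tfrac1n)\|x\|\quad(x\in F_S).$$
We choose the first subset of $W$ with these properties in some fixed order. Thus $W_S$ depends only on $(X_i)_{i\in S}$.

For $y\in W_S$ let $J(S,y)=\{i\notin S:|\ip{X_i}y|\gr1\}$. Conditionally on $(X_i)_{i\in S}$, the indices outside $S$ fall in $J(S,y)$ independently, each with probability less than $2e^{-q}$. Hence the probability that $|J(S,y)|>|S|/a$ for some $S$ and some $y\in W_S$ is at most
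$$\sum_{j=1}^n(2N)^j(3n)^j\big(4Ne^{-q}\big)^{\lfloor j/a\rfloor+1}\ls\sum_{j\gr1}N^{4j}N^{-6j}\ls\frac1N.$$
Here we used $6Nn\ls N^4$ and $4Ne^{-q}\ls N^{-6a}$. Assume that this event does not occur.

Let $x\in S_N\cap S_N'$, $x\neq0$. There is $\lambda\in\R^{2N}$ with $\|\lambda\|_1\ls2$ and
$$x=\sum_{i\ls N}\lambda_iX_i=-\sum_{i>N}\lambda_iX_i.$$
Since $x$ lies on a segment from $0$ to a proper face of $S_N$, Carath\'eodory's theorem lets us assume that the first sum has at most $n$ nonzero terms. Write $x_S=\sum_{i\in S}\lambda_iX_i$. For $1\ls|S|\ls n$, a suitable $y\in W_S$ and $J=J(S,y)$ satisfy
$$(1-\tfrac1n)\|x_S\|\ls\ip{x_S}y=-\sum_{i\notin S}\lambda_i\ip{X_i}y\ls\|x_J\|+2,\qquad|J|\ls|S|/a.$$
Start from a set $S$ with $|S|\ls n$ and $x_S=x$, and iterate. After at most $L$ steps we reach the empty set. Therefore $\|x\|\ls2L(1-\frac1n)^{-L}\ls8L$, which proves \eqref{eq:finite}.
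\end{proof}

The example below shows that the losses in successive steps can accumulate. It is inspired by the way Maurey and Rosenthal \cite{MR} hide the summing basis in every subsequence of a sequence.

\begin{proof}[Proof of Theorem~\ref{th:example}]
Let $d=\lceil q^3\rceil$ and $L=\lfloor\ln n/\ln(2d)\rfloor$. For large $n$ we have $1\ls L\ls q$ and $L\gr c\ln n/\ln q$. Consider words in the alphabet $\{1,\ldots,d\}\times\{-1,1\}$, and call a word of length less than $L$ a \emph{node}. There are at most $(2d)^L\ls n$ pairs $(v,i)$ with $v$ a node and $1\ls i\ls d$. Choose orthonormal vectors $e_{v,i}\in\R^n$ indexed by these pairs.

For a word $\gamma=((i_0,s_0),\ldots,(i_{L-1},s_{L-1}))$, let $\gamma|\ell$ consist of its first $\ell$ letters. For such $\gamma$, for a node $v$ and for $\omega\in\{-1,1\}^d$, define
$$P_\gamma=\sum_{\ell=0}^{L-1}(-1)^\ell s_\ell\,e_{\gamma|\ell,\,i_\ell},\qquad Q_{v,\omega}=\frac Ld\sum_{i=1}^d\omega_ie_{v,i}.$$
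Let $\mu$ be the law of the vector that equals $\pm P_\gamma$ with probability $\frac12$ and $Q_{v,\omega}$ with probability $\frac12$, where the sign, $\gamma$, $v$ and $\omega$ are independent and uniform. This measure is symmetric.

With probability at least $1-6ne^{-N/(4n)}$, each of the two samples contains all the points $\pm P_\gamma$ and, for every node $v$, some point $Q_{v,\omega}$. We work on this event. In particular $0\in K_N\cap K_N'$. For each node $v$ select a point $Q_{v,\omega^v}$, from the first sample if $v$ has even length and from the second otherwise.

Let $\mathcal A_0$ consist of the empty word. For $0\ls\ell<L$, let $\mathcal A_{\ell+1}$ consist of the words obtained by appending a letter $(i,\omega^v_i)$ to some $v\in\mathcal A_\ell$. Then $|\mathcal A_\ell|=d^\ell$. Put
$$u_\ell=d^{-\ell-1}\sum_{v\in\mathcal A_\ell}\sum_{i=1}^d\omega^v_ie_{v,i}\qquad(0\ls\ell<L).$$
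The vector $Lu_\ell$ is the average of the points $Q_{v,\omega^v}$, $v\in\mathcal A_\ell$. So it belongs to $K_N$ for even $\ell$ and to $K_N'$ for odd $\ell$. The average $\bar P$ of the points $P_\gamma$, $\gamma\in\mathcal A_L$, equals $\sum_\ell(-1)^\ell u_\ell$. Hence
$$x:=\frac12\sum_{\ell\text{ even}}u_\ell=\frac12\sum_{\ell\text{ odd}}u_\ell+\frac12\bar P\ \in K_N\cap K_N'.$$

Now let
$$y=\sum_{\ell<L}\sum_{v\in\mathcal A_\ell}\sum_{i=1}^d\omega^v_ie_{v,i}.$$
We have $\ip{u_\ell}y=1$ for every $\ell$, so $\ip xy\gr L/4$. For any word $\gamma$ of length $L$, consider the numbers $s_\ell\ip{e_{\gamma|\ell,i_\ell}}y$. They equal $1$ as long as $\gamma|(\ell+1)\in\mathcal A_{\ell+1}$. They equal $-1$ at the first $\ell$ for which this fails, and $0$ afterwards. Their alternating sum is $\ip{P_\gamma}y$, and therefore $|\ip{P_\gamma}y|\ls2$.

For fixed $y$ and $v$ and uniform $\omega$, the variable $\ip{Q_{v,\omega}}y$ is either $0$ or $L/d$ times a sum of $d$ independent signs. By Hoeffding's inequality and $d\gr qL^2$,
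$$\mu(\{z:\ip zy\gr3\})\ls\exp\big(-9d/(2L^2)\big)<e^{-q}.$$
This half-space contains $12x/L$. Consequently $x\notin\frac L{12}T_q(\mu)$.
\end{proof}

\footnotesize
\noindent{\bf Keywords:} random polytopes, floating bodies, half-space depth, centroid bodies, Cram\'er transform, log-concave measures.

\smallskip
\noindent{\bf 2020 MSC:} Primary 60D05; Secondary 52A22, 52A23, 46B06.

\end{document}
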